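\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Random-Bit Cost of Mixed Strategies for Zero-Sum Differential Games with Finite Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed strategies for zero-sum differential games (ZSDGs) are usually given a fresh random number on every commitment interval, whereas a pseudorandom controller holds one finite secret key. We ask how long this key must be against an opponent who knows the controller but not the key. Our games have finite action sets, bounded Lipschitz data and commitment delay $h$, and the key holder observes the opponent's past actions. Suppose first that the opponent watches the controls through a finite memoryless sensor that identifies mixed actions, as perfect observation does. We prove that the best cost guaranteed by $B$ bits is $W(0,x_0,hB)+\cO(h^{1/6}\log(1/h))$. Here $W$ solves a Hamilton--Jacobi--Isaacs equation with one extra variable, a budget depleted by mutual information. As the budget grows, $W$ passes continuously from the pure upper value to the mixed value. Suppose next that the cost is terminal and that the opponent instead measures the whole state with Gaussian noise of size $\eta\le1$. Then $\cO(1/(h+\eta)+\log(1/h))$ bits guarantee the mixed value up to $\cO(\sqrt h)$, and a planar game needs this order. In this second model, a cost strictly between the two values can be guaranteed with $o(1/h)$ bits if and only if $\eta/h\to\infty$.
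\end{abstract}

\section{Introduction}
When Isaacs' condition fails in a zero-sum differential game (ZSDG), a predictable player can be exploited. As the commitment delay $h$ tends to zero, a deterministic minimizer guarantees only the pure upper value $W_+$. A minimizer who randomizes on each commitment interval guarantees the mixed value $W_m\le W_+$ \cite{KS,BLQ}. The gap $W_+-W_m$ is what randomness buys. This paper studies how much randomness each part of the gap costs.

\subsection{Motivations}
Xu, Xi and He \cite{XXH} ask for mixed strategies that a digital controller can execute. They remove one idealization by keeping the delay positive, and they model the effect of randomization as a diffusion of size $\sqrt h$. A second idealization remains: on every interval, each player receives a new independent uniform real number.

A controller that samples its actions with a pseudorandom generator has only a finite key. Once the key is fixed, the controller is a pure strategy, and its behavior gradually discloses which one. The guarantee $W_m$ is therefore meaningful only if the key outlasts the game. Whether it does depends on the delay, on the dynamics and on the opponent's sensor.

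\subsection{Challenges}
The first challenge is that the opponent is active. Its actions steer the state, change what the sensor reveals, and depend on earlier readings. A single short list of pure strategies must resist all such behavior, and the opponent has too many strategies for a union bound.

The second challenge is the converse. An opponent with a noisy sensor knows neither the state nor how much of the key remains secret. Since the value is nonlinear in both, it must track them along each play. Bounds on expected entropy do not suffice.

The third challenge is that a state sensor has memory. The dynamics accumulate differences between keys, and the opponent can enlarge these differences on purpose until they become visible.

\subsection{Contributions}
We treat games with finite action sets and bounded Lipschitz data, in which the key holder sees the opponent's past actions.
\begin{itemize}
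\item \textbf{(Reduction)} A mixed strategy that, against every opponent, leaks at most $L$ bits with high probability can be replaced at small loss by one with $L+\cO(\log(1/h))$ key bits (Theorem~\ref{thm:code}).
\item \textbf{(Value)} For every finite memoryless control sensor that identifies mixed actions, we find the exact asymptotic trade-off between key length and guaranteed cost, with an error bound. It is given by a new Hamilton--Jacobi--Isaacs (HJI) equation (Theorems~\ref{thm:pde} and~\ref{thm:main}). Under perfect observation, the convergence extends to compact action sets (Corollary~\ref{cor:compact}).
\item \textbf{(Threshold)} For terminal costs and Gaussian measurements of the whole state with noise $\eta\le1$, a key of $\cO(1/(h+\eta)+\log(1/h))$ bits is near-optimal. A cost strictly between $W_m$ and $W_+$ needs only $o(1/h)$ bits exactly when $\eta/h\to\infty$ (Theorem~\ref{thm:state}). A planar game needs both terms of the upper bound (Theorem~\ref{thm:planar}).
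\end{itemize}

Sec.~II discusses earlier work, and Sec.~III sets up the game. Sec.~IV introduces finite keys. Secs.~V and~VI treat control sensors and state sensors, respectively. Sec.~VII solves examples, and Sec.~VIII concludes. The theorems are proved in the appendices.

\section{Related Works}
Mixed strategies for ZSDGs are studied in \cite{KS,BLQ,FH,Sorin,XXH}, always with unrestricted randomness. We take from \cite{XXH} the model of stepwise controls driven by private seeds, but use none of its estimates. The guide processes and the extremal aiming used below are due to Krasovskii and Subbotin \cite{KS}.

The closest results concern repeated matrix games. Neyman and Okada \cite{NO} found the asymptotic value when one player has bounded entropy and actions are observed perfectly. Gossner and Vieille \cite{GV} treated a player who receives a stream of biased coins. Valizadeh and Gohari \cite{VG1,VG2} allowed that stream to leak and obtained convergence rates. Gossner and Tomala \cite{GT} studied the entropy that a team can hide under imperfect monitoring. Computationally bounded players are considered in \cite{BF,HNU}. These models have no controlled state. Sec.~VII recovers the Neyman--Okada formula for uniform keys and extends it to noisy sensors that depend on the opponent's action.

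That mutual information measures the randomness needed to imitate a channel output is the resolvability principle of Han and Verd\'u \cite{HV}. Schieler and Cuff \cite{SC} obtained key rates of this type for secrecy systems with noisy causal disclosure. Theorem~\ref{thm:code} adapts soft covering, in the strong form of \cite{GCP}, and the sampling of pure strategies \cite{LY} to an adaptive opponent. Our lower bounds borrow importance-weighted estimates from partial monitoring \cite{CLS} and the comparison of loss with information gain from \cite{RVR}. The link between filtering error and information goes back to Duncan \cite{Duncan}. We know of no earlier determination of key length for differential games.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
\textbf{Notations.} We write $\log$ for the base-two logarithm, $b^-\triangleq\max\{-b,0\}$ and $b^+\triangleq\max\{b,0\}$. For a finite set $U$, $\cP(U)\subset\R^U$ is the probability simplex, with vertices $\delta_u$. A function on $U$ is extended linearly to $\R^U$, so that $\phi(\mu)=\sum_u\mu(u)\phi(u)$. Entropy $\mathsf H$ and relative entropy $\mathsf D$ are in bits. The positive constants $C,c$ may change from line to line. They never depend on the delay $h$, the key length $B$, the noise level $\eta$, the penalty $\lambda$ or the strategies.

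\textbf{HJI equations.} Let $A$ be a compact metric space and $V$ a finite set. Let $F:\R^n\times A\times V\to\R^n$ be continuous, bounded and uniformly Lipschitz in its first argument. Consider
\begin{equation}\label{eq:hj}
\partial_tZ+\min_{\mu\in A}\max_{v\in V}\nabla Z\cdot F(z,\mu,v)=0,\qquad Z(T,\cdot)=G.
\end{equation}
Solutions are understood in the viscosity sense, and subsolutions satisfy ``$\ge0$''. For $h=T/N$, the \emph{scheme} of \eqref{eq:hj} is
\begin{equation}\label{eq:scheme}
Z_N=G,\qquad Z_k(z)=\min_{\mu\in A}\max_{v\in V}Z_{k+1}\big(z+hF(z,\mu,v)\big).
\end{equation}

\begin{proposition}[\cite{ES,Sou,Ishii}]\label{prop:std}
Let $G$ be $\Lambda$-Lipschitz.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:hj} has a unique Lipschitz solution $Z$. The functions $Z$ and $Z_k$ are $C\Lambda$-Lipschitz, and $|Z_k-Z(kh,\cdot)|\le C\Lambda\sqrt h$, where $C$ depends only on $F$ and $T$.
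\item[(ii)] Let $\Omega$ be $\R^n$ or an open half-space. Take a subsolution and a supersolution in $(0,T)\times\Omega$, both uniformly continuous on the closure. If the first is at most the second for $t=T$ and for $z\in\partial\Omega$, then this holds everywhere.
\end{enumerate}
\end{proposition}
Part (i) is usually stated for bounded $G$. The form above follows by finite speed of propagation and homogeneity in $G$.

\subsection{Zero-Sum Differential Game}
\textbf{Dynamics and cost.} The game is
\[
(\mathbf G):\qquad \dot x=f(x,u,v),\quad x(0)=x_0\in\R^d,\qquad J=\E\,g(x(T)).
\]
Player 1 chooses $u\in U$ to minimize $J$, and player 2 chooses $v\in V$ to maximize it. The sets $U,V$ are finite, with at least two elements each. The functions $f,g$ are bounded and Lipschitz in $x$. Time dependence and running costs can be included by adding state coordinates. The pure upper value $W_+$ and the mixed value $W_m$ solve \eqref{eq:hj} with $F=f$ and $G=g$, for $A=U$ and $A=\cP(U)$, respectively. We set $H_+(x,p)\triangleq\min_u\max_vp\cdot f(x,u,v)$.

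\textbf{Information and commitment pattern.} Let $h=T/N\le1/2$. At stage $k\in\{0,\dots,N-1\}$ the players simultaneously choose actions $u_k,v_k$ and hold them on $[kh,(k+1)h)$. With $x_k\triangleq x(kh)$, we have $x_{k+1}=x_k+hf(x_k,u_k,v_k)+\cO(h^2)$. After the stage, player 1 learns $v_k$, and player 2 privately receives a signal $y_k$ from one of two sensors.
\begin{itemize}
\item \emph{Control sensor:} given all earlier events and the current actions, $y_k$ has law $Q(\cdot\,|u_k,v_k)$ on a finite set $Y$.
\item \emph{State sensor:} $y_k=x_{k+1}+\eta\xi_k$, where $\eta\in[0,1]$ and the $\xi_k$ are independent standard Gaussian vectors. All coordinates are measured, including any added for a running cost.
\end{itemize}

\begin{assumption}[Identifiability of the control sensor]\label{ass:id}
The vectors $(Q(y|u,v))_{(y,v)\in Y\times V}$, $u\in U$, are linearly independent.
\end{assumption}
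This says that any two mixed actions of player 1 produce different signal laws under some action of player 2. Other actions of player 2 may reveal nothing. Perfect observation, $y_k=u_k$, satisfies the assumption, and in that case both players know the state.

\subsection{Problems of Interest}
\textbf{Value of a key.} Which cost can player 1 guarantee with $B$ random bits for the whole game?

\textbf{Length of a key.} Given a target cost between $W_m$ and $W_+$, how does the required number of bits depend on the delay and on the sensor?

\section{Finite-Key Strategy: Definition and Properties}
\subsection{Definition}
A \emph{pure strategy} $a$ of player 1 is a sequence of maps $u_k=a_k(v_0,\dots,v_{k-1})$. It can reconstruct the state, so state feedback is included. A \emph{mixed strategy} is a probability law on the finite set of pure strategies. A strategy $\beta$ of player 2 chooses $v_k$ measurably from its past signals and from unlimited private randomness.

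\begin{definition}[Finite-key strategy]
For an integer $B\ge0$, a $B$-bit strategy $\alpha$ is a list of $2^B$ pure strategies, one of which is selected by a secret uniform key $\omega$. The guaranteed cost and the required key length are
\[
W_h(B)\triangleq\min_{\alpha\ B\text{-bit}}\ \sup_\beta J(\alpha,\beta),\qquad B_h(\gamma)\triangleq\min\{B:W_h(B)\le\gamma\}.
\]
\end{definition}
Thus player 2 knows the list and has unlimited computing power.

\subsection{Properties}
We call a mixed strategy \emph{public} if its entries $a_k(v_0,\dots,v_{k-1})$ are drawn independently, with laws $\mu_k=\mu_k(v_0,\dots,v_{k-1})$. Its \emph{guide} is
\begin{equation}\label{eq:guide}
\hat x_0=x_0,\qquad\hat x_{k+1}=\hat x_k+hf(\hat x_k,\mu_k,v_k).
\end{equation}
The terms $f(\hat x_k,u_k,v_k)-f(\hat x_k,\mu_k,v_k)$ are bounded martingale differences. Gronwall's inequality therefore gives, against every $\beta$,
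\begin{equation}\label{eq:track}
\E|x_N-\hat x_N|\le C\sqrt h.
\end{equation}

Consider a control sensor, or a state sensor with $\eta>0$. Let $q_k$ be the density of $y_k$ given all actions up to stage $k$. A \emph{reference} is a sequence of probability densities $r_k(\cdot\,|v_0,\dots,v_k,y_0,\dots,y_{k-1})$ on the signal space. It forecasts the signals without using the actions of player 1. The \emph{leakage} of a play is
\[
\ell\triangleq\sum_{k<N}\log\frac{q_k(y_k)}{r_k(y_k)}.
\]

\begin{theorem}[Key reduction]\label{thm:code}
Let $\sigma$ be a mixed strategy. Suppose that, for some reference, $\mathbb P_{\sigma,\beta}(\ell>L)\le\epsilon$ for every $\beta$. Then for each $B$ there is a $B$-bit strategy $\alpha$ such that, for every $\beta$,
\[
J(\alpha,\beta)\le J(\sigma,\beta)+(\sup g-\inf g)\Big(\epsilon+\sqrt{2^{L-B+1}N\ln|V|}\Big).
\]
In particular, the loss is at most $C(\epsilon+\sqrt h)$ when $B\ge L+2\log N$.
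\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:code}.
\end{proof}

\section{Information Budget Framework}
Throughout this section, player 2 has a control sensor satisfying Assumption~\ref{ass:id}. We replace the key by a consumable resource in a deterministic game, and then show that the two games have nearly the same value.

\subsection{Step 1: Design a Surrogate Game}
The information disclosed in one stage by a mixed action $\mu$ against $v$ is
\[
I(\mu,v)\triangleq\sum_{u}\mu(u)\,\mathsf D\big(Q(\cdot\,|u,v)\,\big\|\,Q(\cdot\,|\mu,v)\big),\qquad\bar I\triangleq\max_{\mu,v}I(\mu,v).
\]
Under perfect observation, $I(\mu,v)=\mathsf H(\mu)$. In the surrogate game, player 1 announces $\mu$, player 2 answers with $v$, and
\[
(\tilde{\mathbf G}):\qquad\dot x=f(x,\mu,v),\qquad\dot b=-I(\mu,v).
\]
When the budget $b$ is exhausted, player 1 is charged the pure upper value. The corresponding HJI problem on $(0,T)\times\R^d\times(0,\infty)$ is
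\begin{equation}\label{eq:main}
\left\{\begin{aligned}
&\partial_tW+\min_{\mu\in\cP(U)}\max_{v\in V}\big\{\nabla_xW\cdot f(x,\mu,v)-\partial_bW\,I(\mu,v)\big\}=0,\\
&W(T,x,b)=g(x),\qquad W(t,x,0)=W_+(t,x).
\end{aligned}\right.
\end{equation}

\subsection{Step 2: Solve $\tilde{\mathbf G}$}
For $\lambda\ge1$, let $W^\lambda$ solve the same equation for all $b\in\R$, with terminal cost $g(x)+\lambda b^-$ and no condition at $b=0$. This penalized problem is of the form \eqref{eq:hj}. We denote its scheme by $W^\lambda_k$.

\begin{theorem}[Viscosity solution]\label{thm:pde}
Under Assumption~\ref{ass:id}, problem \eqref{eq:main} has a unique bounded uniformly continuous solution $W$. For $b,b'\ge0$:
\begin{enumerate}
\item[(i)] $0\le W-W^\lambda\le C/\lambda$;
\item[(ii)] $W$ is nonincreasing in $b$, and $|W(t,x,b)-W(t,x,b')|\le C|b-b'|^{1/2}$;
\item[(iii)] $W(t,x,b)=W_m(t,x)$ whenever $b\ge\bar I(T-t)$.
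\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:pde}.
\end{proof}

\subsection{Step 3: Design Strategies}
Both players run the guide \eqref{eq:guide} together with the budget
\begin{equation}\label{eq:budget}
\hat b_{k+1}=\hat b_k-hI(\mu_k,v_k).
\end{equation}
Player 1 takes for $\mu_k$ a minimizer in the scheme of $W^\lambda$ at $(\hat x_k,\hat b_k)$. This defines a public strategy, which Theorem~\ref{thm:code} turns into a finite list.

Facing an arbitrary list, player 2 takes for $\mu_k$ its posterior law of $u_k$. It answers with a maximizer in the same scheme, and occasionally explores with a uniform action. Exploration keeps its guide close to the true state and prevents its budget from becoming substantially negative.

\subsection{Step 4: Performance Certification}
\begin{theorem}[Value of a finite key]\label{thm:main}
For a control sensor satisfying Assumption~\ref{ass:id} and every $B\ge0$,
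\[
\big|W_h(B)-W(0,x_0,hB)\big|\le Ch^{1/6}\log(1/h).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Exact key rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $W_m(0,x_0)<\gamma<W_+(0,x_0)$. Put
\[
R_-(\gamma)\triangleq\min\{b:W(0,x_0,b)\le\gamma\},\qquad R_+(\gamma)\triangleq\inf\{b:W(0,x_0,b)<\gamma\}.
\]
Then
\[
0<R_-(\gamma)\le\liminf_{h\to0}hB_h(\gamma)\le\limsup_{h\to0}hB_h(\gamma)\le R_+(\gamma)\le\bar IT.
\]
Moreover, $R_-(\gamma)=R_+(\gamma)$ for all but countably many $\gamma$.
\end{corollary}
\begin{proof}
The function $W(0,x_0,\cdot)$ is continuous and nonincreasing, and goes from $W_+(0,x_0)$ to $W_m(0,x_0)$ on $[0,\bar IT]$. The inequalities follow because Theorem~\ref{thm:main} is uniform in $B$. Finally, the intervals $(R_-(\gamma),R_+(\gamma))$ are pairwise disjoint.
\end{proof}

\begin{corollary}[Compact action sets]\label{cor:compact}
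Suppose instead that $U,V$ are compact subsets of Euclidean spaces, $f$ is bounded and Lipschitz in all variables, and $y_k=u_k$. Define $W_h(B)$ as an infimum over lists of Borel strategies. Let $W^{(\delta)}$ solve \eqref{eq:main} for finite $\delta$-nets of $U$ and $V$. Then for every $b\ge0$ both limits below exist, and
\[
\lim_{h\to0}W_h(\lfloor b/h\rfloor)=\lim_{\delta\to0}W^{(\delta)}(0,x_0,b).
\]
\end{corollary}
\begin{proof}
A list for the discretized game is used in the full game by rounding the observed actions $v_k$. A list for the full game is used in the discretized game by rounding its outputs. In either direction, any opponent of the new list can be simulated against the old one, with trajectories that differ by at most $C\delta$. The two guaranteed costs thus differ by at most $C\delta$, uniformly in $h$ and $B$. Apply Theorem~\ref{thm:main} for each $\delta$, and let $\delta\to0$.
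\end{proof}

\begin{remark}[The local problem]
Without the term containing $\partial_bW$, the local problem in \eqref{eq:main} is a matrix game, as in the algorithm of \cite{XXH}. A finite key adds the price $-\partial_bW\ge0$ for disclosed information. Player 1 then favors mixed actions that reveal little, and player 2 may accept a worse drift in exchange for a better view.
\end{remark}

\section{Noisy State Measurements}
Under a public strategy, the state follows its guide up to a small diffusion, which is the picture proposed in \cite{XXH}. A filter with gain $h/\eta$ tracks this diffusion with mean square error of order $h\eta$. Each measurement then discloses about $h/\eta$ bits, and the whole game discloses about $1/\eta$ bits. Part (i) below makes this count rigorous.

\begin{theorem}[State sensor]\label{thm:state}
Suppose that player 2 has a state sensor with $\eta\in[0,1]$. There is a constant $C$ such that:
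\begin{enumerate}
\item[(i)] if $B\ge C\big(\frac1{h+\eta}+\log\frac1h\big)$, then $W_h(B)\le W_m(0,x_0)+C\sqrt h$;
\item[(ii)] for every $B$, $\;W_h(B)\ge W_+(0,x_0)-C\sqrt h-C\big(B(h+\eta)^2/h\big)^{1/4}$.
\end{enumerate}
Consequently, if $W_m(0,x_0)<\gamma<W_+(0,x_0)$, there is $c_\gamma>0$ such that, for all small $h$ and all $\eta\in[0,1]$,
\[
c_\gamma\frac h{(h+\eta)^2}\le B_h(\gamma)\le C\Big(\frac1{h+\eta}+\log\frac1h\Big).
\]
In particular, as $h\to0$, we have $hB_h(\gamma)\to0$ if and only if $\eta/h\to\infty$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:state}.
\end{proof}

Any fixed positive noise level thus reduces the key from order $1/h$ to at most order $\log(1/h)$. This happens even though player 2, by averaging its measurements, learns the state exactly in the limit.

\section{Examples}
\subsection{Matrix Games with a Control Sensor}
Let $\dot x=A(u,v)\in\R$, $x_0=0$ and $T=1$, with $g(x)=x$ on the reachable set. The penalized terminal cost $x+\lambda b^-$ is convex, and the Hamiltonian does not depend on the state. Hopf's formula \cite{BE} expresses such a solution as the supremum of the affine solutions lying below the terminal cost. Letting $\lambda\to\infty$ gives
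\begin{equation}\label{eq:hopf}
W(0,0,b)=\sup_{s\ge0}\Big\{\min_{\mu}\max_v\big[A(\mu,v)+sI(\mu,v)\big]-sb\Big\}.
\end{equation}
Under Assumption~\ref{ass:id}, this is the limit cost guaranteed in the repeated matrix game by $b$ key bits per stage.

For perfect observation, \eqref{eq:hopf} is the convex envelope of $b\mapsto\min_{\mathsf H(\mu)\le b}\max_vA(\mu,v)$, as in \cite{NO}. For matching pennies, $A=uv$ with $u,v\in\{\pm1\}$, let $u$ be observed through a binary symmetric channel of capacity $\bar I>0$. The function $|\E_\mu u|+sI$ is concave in $|\E_\mu u|\in[0,1]$, so its minimum is $\min\{1,s\bar I\}$. Hence $W(0,0,b)=(1-b/\bar I)^+$, and $B_h(\gamma)\sim(1-\gamma)\bar I/h$ for $0<\gamma<1$.

\subsection{A Planar Game with a State Sensor}
Let $T=1$, $x_0=0\in\R^2$, and
\begin{equation}\label{eq:planar}
\dot x=u\,v,\qquad u\in\{\pm1\},\qquad v=(v^1,v^2)\in\{\pm1\}^2,
\end{equation}
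with $g$ equal to the first coordinate on the reachable set. Here $W_m(0,0)=0$ and $W_+(0,0)=1$. Player 2 uses $v^1$ to guess $u$, and $v^2$ to separate the trajectories of different keys.

\begin{theorem}[Tightness]\label{thm:planar}
For game \eqref{eq:planar} with a state sensor and $\eta\in[0,1]$,
\[
W_h(B)\ge1-C\min\Big\{\sqrt{(B+1)(h+\eta)},\ \big(B2^Bh^{1/3}\big)^{1/3}\Big\}.
\]
Hence, for each $\gamma\in(0,1)$ and all small $h$, the key length $B_h(\gamma)$ lies between two positive constant multiples of $\frac1{h+\eta}+\log\frac1h$, uniformly in $\eta$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:planar}.
\end{proof}

\section{Conclusion}
For finite-action ZSDGs with an identifying memoryless control sensor, a secret key acts as a fuel consumed at the rate of mutual information. Equation \eqref{eq:main} gives the resulting trade-off across the whole gap between the pure upper value and the mixed value. For Gaussian state sensors, we found the worst-case order of the key length and the noise level at which it stops growing like $1/h$.

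Several questions remain open. Our lists are obtained by sampling, and we do not claim that they can be generated efficiently. We do not treat control sensors violating Assumption~\ref{ass:id}, for which player 2 may be unable to track the state or the budget. For state sensors with $\eta\gg h$, the two bounds of Theorem~\ref{thm:state} differ, and we have not determined the order for each individual game.

\begin{thebibliography}{99}
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{BLQ} R. Buckdahn, J. Li, and M. Quincampoix, ``Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies,'' \emph{Int. J. Game Theory}, vol.~42, 2013.
\bibitem{XXH} T. Xu, W. Xi, and J. He, ``Near-optimal mixed strategy for zero-sum differential games,'' arXiv:2308.01144.
\bibitem{FH} W. H. Fleming and D. Hern\'andez-Hern\'andez, ``Mixed strategies for deterministic differential games,'' \emph{Commun. Stoch. Anal.}, vol.~11, 2017.
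\bibitem{Sorin} S. Sorin, ``Limit value of dynamic zero-sum games with vanishing stage duration,'' arXiv:1603.09089.
\bibitem{NO} A. Neyman and D. Okada, ``Repeated games with bounded entropy,'' \emph{Games Econ. Behav.}, vol.~30, 2000.
\bibitem{GV} O. Gossner and N. Vieille, ``How to play with a biased coin?'' \emph{Games Econ. Behav.}, vol.~41, 2002.
\bibitem{VG1} M. Valizadeh and A. Gohari, ``Playing games with bounded entropy,'' arXiv:1702.05719.
\bibitem{VG2} M. Valizadeh and A. Gohari, ``Playing games with bounded entropy: Convergence rate and approximate equilibria,'' arXiv:1902.03676.
\bibitem{GT} O. Gossner and T. Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Math. Oper. Res.}, vol.~32, 2007.
\bibitem{BF} M. Budinich and L. Fortnow, ``Repeated matching pennies with limited randomness,'' arXiv:1102.1096.
\bibitem{HNU} P. Hub\'a\v{c}ek, M. Naor, and J. Ullman, ``When can limited randomness be used in repeated games?'' arXiv:1507.01191.
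\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{SC} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{GCP} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{LY} R. J. Lipton and N. E. Young, ``Simple strategies for large zero-sum games with applications to complexity theory,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{CLS} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Regret minimization under partial monitoring,'' \emph{Math. Oper. Res.}, vol.~31, 2006.
\bibitem{RVR} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, 1970.
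\bibitem{ES} L. C. Evans and P. E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, 1984.
\bibitem{Sou} P. E. Souganidis, ``Approximation schemes for viscosity solutions of Hamilton--Jacobi equations,'' \emph{J. Differential Equations}, vol.~59, 1985; and ``Max-min representations and product formulas for the viscosity solutions of Hamilton--Jacobi equations with applications to differential games,'' \emph{Nonlinear Anal.}, vol.~9, 1985.
\bibitem{Ishii} H. Ishii, ``Uniqueness of unbounded viscosity solution of Hamilton--Jacobi equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, 1984.
\bibitem{BE} M. Bardi and L. C. Evans, ``On Hopf's formulas for solutions of Hamilton--Jacobi equations,'' \emph{Nonlinear Anal.}, vol.~8, 1984.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:code}}\label{app:code}
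We may assume that $g$ is not constant. Write $\mathbf v$ and $\mathbf y$ for the full sequences of actions and signals of player 2.

\underline{\textit{Step 1: Change of measure.}} For a pure strategy $a$, define
\[
\Gamma(a,\mathbf v)\triangleq\frac{\sup g-g(x_N)}{\sup g-\inf g}\in[0,1],\qquad X(a,\mathbf v,\mathbf y)\triangleq\Gamma\,2^{\ell}\,\mathbb I_{\{\ell\le L\}}\in[0,2^L],
\]
with $X=0$ wherever one of the densities vanishes. Let $R_\beta$ be the law of $(\mathbf v,\mathbf y)$ when player 2 uses $\beta$ and the signals are drawn from the reference. Then
\begin{equation}\label{eq:com}
\E_{R_\beta}X(a,\mathbf v,\mathbf y)=\E_{a,\beta}\big[\Gamma\,\mathbb I_{\{\ell\le L\}}\big].
\end{equation}
Generate the reference signals successively from independent uniform variables $\zeta=(\zeta_0,\dots,\zeta_{N-1})$. This gives $\mathbf y=\mathbf y(\mathbf v,\zeta)$. Neither this map nor the law of $\zeta$ depends on $\beta$.

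\underline{\textit{Step 2: Sampling.}} Let $M=2^B$, and draw $a^1,\dots,a^M$ independently from $\sigma$. Fix $\delta\in(0,1)$, and put $t=2\delta2^{-L}$ and
\[
S(\mathbf v,\zeta)\triangleq(1-\delta)\,\E_{a\sim\sigma}X(a,\mathbf v,\mathbf y)-\frac1M\sum_{i=1}^MX(a^i,\mathbf v,\mathbf y),\qquad\mathbf y=\mathbf y(\mathbf v,\zeta).
\]
We have $e^{-tX}\le1-tX+t^2X^2/2\le1-t(1-\delta)X$. By independence, $\E e^{tMS(\mathbf v,\zeta)}\le1$ for each $(\mathbf v,\zeta)$. There are $|V|^N$ sequences $\mathbf v$, so Jensen's inequality gives $\E\max_{\mathbf v}S(\mathbf v,\zeta)\le N\ln|V|/(tM)$. By Fubini's theorem, some list $\alpha$ satisfies
\[
\int\max_{\mathbf v}S(\mathbf v,\zeta)\,d\zeta\le\frac{2^{L-B}N\ln|V|}{2\delta}.
\]

\underline{\textit{Step 3: Conclusion.}} The left side bounds $\E_{R_\beta}S$ for every $\beta$. By \eqref{eq:com} and $0\le\Gamma\le1$,
\[
\E_{\alpha,\beta}\Gamma\ge\E_{\sigma,\beta}\Gamma-\epsilon-\delta-\frac{2^{L-B}N\ln|V|}{2\delta}.
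\]
Take $\delta^2=2^{L-B-1}N\ln|V|$. If this number is at least one, the theorem is trivial. \qed

\section{Proof of Theorem \ref{thm:pde}}\label{app:pde}
\underline{\textit{Step 1: Expensive information.}} We claim that
\begin{equation}\label{eq:ham}
\min_\mu\max_v\big\{p\cdot f(x,\mu,v)+\lambda I(\mu,v)\big\}\ge H_+(x,p)-C|p|^2/\lambda.
\end{equation}
Given $\mu$, let $\hat u$ be a most likely action and $\theta=1-\mu(\hat u)$. Some $u'\ne\hat u$ has $\mu(\hat u)\ge\mu(u')\ge\theta/|U|$. By Assumption~\ref{ass:id}, some $v'$ has $Q(\cdot\,|\hat u,v')\ne Q(\cdot\,|u',v')$. Pinsker's inequality and the triangle inequality give $I(\mu,v')\ge c_0\theta$, where $c_0>0$ depends only on $Q$.

Let $\hat v$ maximize $p\cdot f(x,\hat u,v)$, and put $K=2\|f\|_\infty|p|$. Averaging $\hat v$ and $v'$ with weights $1-\epsilon$ and $\epsilon$ shows that the maximum over $v$ is at least
\[
H_+(x,p)-K(\theta+\epsilon)+\epsilon\lambda c_0\theta.
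\]
If $K\le\lambda c_0$, the choice $\epsilon=K/(\lambda c_0)$ gives $H_+-K^2/(\lambda c_0)$. Otherwise the trivial bound $H_+-K$ is better. This proves \eqref{eq:ham}.

\underline{\textit{Step 2: Boundary values.}} The following properties hold for the schemes by backward induction, and pass to the limit by Proposition~\ref{prop:std}(i).
\begin{itemize}
\item $W^\lambda$ is nondecreasing in $\lambda$, and is nonincreasing and $\lambda$-Lipschitz in $b$.
\item $W^\lambda\ge W_m$, with equality for $b\ge\bar I(T-t)$, where the penalty cannot be reached.
\item $W^\lambda\le W_+$ for $b\ge0$, because $I(\delta_u,v)=0$.
\end{itemize}
Since $W_+$ is Lipschitz, \eqref{eq:ham} shows that $W_+(t,x)-\lambda b-C(T-t)/\lambda$ is a subsolution for all $b\in\R$. Its terminal value is at most $g+\lambda b^-$. Comparison in the whole space therefore gives
\[
W_+(t,x)-C/\lambda\le W^\lambda(t,x,0)\le W_+(t,x).
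\]

\underline{\textit{Step 3: The limit.}} For $\lambda'\ge\lambda$, comparison in the half-space $\{b>0\}$ now gives $0\le W^{\lambda'}-W^\lambda\le C/\lambda$ there. Thus $W^\lambda$ converges uniformly on $\{b\ge0\}$ to a bounded uniformly continuous function $W$. By stability of viscosity solutions, $W$ solves \eqref{eq:main}, and it is unique by comparison. Items (i), (iii) and the monotonicity follow. Finally, $|W(t,x,b)-W(t,x,b')|\le\lambda|b-b'|+C/\lambda$ for all $\lambda\ge1$. Together with boundedness, this gives (ii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $b=hB$ and $W(b)=W(0,x_0,b)$. Let $q_*$ be the smallest positive entry of $Q$. For $Q(y|u,v)>0$, put
\begin{equation}\label{eq:iota}
\iota(\mu,u,v,y)\triangleq\log\frac{Q(y|u,v)}{Q(y|\mu,v)}\in\Big[\log q_*,\ \log\frac1{\mu(u)}\Big],
\end{equation}
and abbreviate $\iota_k=\iota(\mu_k,u_k,v_k,y_k)$.

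\underline{\textit{Step 1: Upper bound.}} Let $b'=b-C_1h^{1/3}$, with $C_1$ fixed below. If $b'<0$, player 1 follows the scheme of $W_+$ along a guide with pure actions. This costs at most $W_+(0,x_0)+C\sqrt h\le W(b)+Ch^{1/6}$, by Theorem~\ref{thm:pde}(ii).

Otherwise take $\lambda=h^{-1/3}$, start \eqref{eq:guide} and \eqref{eq:budget} at $(x_0,b')$, and let $\mu_k$ be a minimizer in the scheme of $W^\lambda$. Call this public strategy $\sigma$. The sequence $W^\lambda_k(\hat x_k,\hat b_k)$ is nonincreasing, so along every play
\[
g(\hat x_N)+\lambda\hat b_N^-\le W^\lambda(0,x_0,b')+C\lambda\sqrt h\le W(b')+Ch^{1/6}.
\]
By \eqref{eq:track} and Theorem~\ref{thm:pde}(ii), $J(\sigma,\beta)\le W(b)+Ch^{1/6}$ for every $\beta$. Since $g$ and $W$ are bounded, the same display gives
\[
h\sum_kI(\mu_k,v_k)\le b'+C_0h^{1/3},
\]
with $C_0$ independent of $C_1$.

Use the reference $r_k=Q(\cdot\,|\mu_k,v_k)$, so that $\ell=\sum_k\iota_k$. Given the past play and $v_k$, the term $\iota_k$ has mean $I(\mu_k,v_k)$. Its second moment is bounded by \eqref{eq:iota}. Chebyshev's inequality gives, for every $\beta$,
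\[
\mathbb P_{\sigma,\beta}\big(h\ell>b'+(C_0+1)h^{1/3}\big)\le Ch^{1/3}.
\]
Choose $C_1$ so that $(C_1-C_0-1)h^{1/3}\ge2h\log N$ for all $h\le1/2$. Theorem~\ref{thm:code} then yields $W_h(B)\le W(b)+Ch^{1/6}$.

\underline{\textit{Step 2: A reply to an arbitrary list.}} Fix a $B$-bit strategy. Let $\cY_k$ be the information of player 2 before stage $k$, and let $\mathcal F_k$ be generated by $\cY_k$ and $\omega$. The posterior $\pi_k$ of the key given $\cY_k$ is proportional to the product of the signal likelihoods. It can therefore be computed without knowing $\beta$. Let $\mu_k$ be the law of $u_k$ under $\pi_k$.

Now take $\lambda=h^{-1/6}$ and $\epsilon=h^{1/3}$, and start \eqref{eq:guide} and \eqref{eq:budget} at $(x_0,b)$. With probability $1-\epsilon$, player 2 chooses $v_k$ to maximize $W^\lambda_{k+1}(\hat x_{k+1},\hat b_{k+1})$. Otherwise it chooses $v_k$ uniformly. Let $\nu_k$ be the resulting law of $v_k$. A maximizing stage does not decrease $W^\lambda_k(\hat x_k,\hat b_k)$, and an exploring stage decreases it by at most $C\lambda h$. Hence
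\begin{equation}\label{eq:low}
\E\big[g(\hat x_N)+\lambda\hat b_N^-\big]\ge W(b)-C\big(\lambda^{-1}+\lambda\sqrt h+\lambda\epsilon\big)\ge W(b)-Ch^{1/6}.
\end{equation}

\underline{\textit{Step 3: Tracking the state.}} We claim that, for $\cY_k$-measurable functions $\phi_k:U\times V\to[-1,1]$ and $n\le N$,
\begin{equation}\label{eq:cal}
\E\Big|h\sum_{k<n}\big(\phi_k(u_k,v_k)-\phi_k(\mu_k,v_k)\big)\Big|\le C\sqrt{h/\epsilon}=Ch^{1/3}.
\end{equation}
The summands need not be martingale differences, since player 2 does not observe $u_k$. By Assumption~\ref{ass:id}, there are vectors $E(v,y)\in\R^U$ with $\sum_{v,y}Q(y|u,v)E(v,y)=\delta_u$ for every $u$. Set $\tilde\mu_k=E(v_k,y_k)/\nu_k(v_k)$. This vector is $\cY_{k+1}$-measurable, and
\[
\E[\tilde\mu_k|\mathcal F_k]=\delta_{u_k},\qquad\E[\tilde\mu_k|\cY_k]=\mu_k,\qquad\E|\tilde\mu_k|^2\le C/\epsilon.
\]
Consider the four successive differences in the sequence
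\[
\phi_k(u_k,v_k),\quad\phi_k(u_k,\nu_k),\quad\phi_k(\tilde\mu_k,\nu_k),\quad\phi_k(\mu_k,\nu_k),\quad\phi_k(\mu_k,v_k).
\]
The first two are martingale differences for $(\mathcal F_k)$, and the last two for $(\cY_k)$. All have second moment at most $C/\epsilon$, which proves \eqref{eq:cal}. Apply it to the coordinates of $f(\hat x_k,\cdot,\cdot)$ and use Gronwall's inequality. This gives
\begin{equation}\label{eq:x}
\E|x_N-\hat x_N|\le Ch^{1/3}.
\end{equation}

\underline{\textit{Step 4: Tracking the budget.}} By Bayes' rule, the true key has posterior probability $\pi_N(\omega)=2^{-B+\sum_k\iota_k}$. Therefore $\sum_k\iota_k\le B$ almost surely. Let $K=\log(1/h)$ and
\[
\phi_k(u,v)\triangleq\sum_{y:\,Q(y|u,v)>0}Q(y|u,v)\min\{\iota(\mu_k,u,v,y),K\}.
\]
Then $|\phi_k|\le CK$. The terms $\min\{\iota_k,K\}-\phi_k(u_k,v_k)$ are martingale differences for $(\mathcal F_k)$, bounded by $CK$. By \eqref{eq:iota},
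\[
I(\mu_k,v)-\phi_k(\mu_k,v)\le\sum_u\mu_k(u)\Big(\log\frac h{\mu_k(u)}\Big)^+\le Ch.
\]
Combining these facts with \eqref{eq:cal} and $\sum_k\min\{\iota_k,K\}\le B$ gives
\[
\E\,\hat b_N^-=\E\Big(h\sum_kI(\mu_k,v_k)-hB\Big)^+\le Ch^{1/3}\log(1/h).
\]
Inserting this and \eqref{eq:x} into \eqref{eq:low} yields $\E g(x_N)\ge W(b)-Ch^{1/6}\log(1/h)$. \qed

\section{Proof of Theorem \ref{thm:state}}\label{app:state}
Player 2 can add noise to its own measurements, so $W_h(B)$ is nonincreasing in $\eta$.

\subsection{Proof of (i)}
Let $\sigma$ be the public strategy that follows the scheme of $W_m$. By Proposition~\ref{prop:std} and \eqref{eq:track}, it guarantees $W_m(0,x_0)+C\sqrt h$ under any sensor. It remains to bound its leakage.

Let $L_f\ge1$ be a Lipschitz constant of $f$. Replacing $\eta$ by $\min\{\eta,1/(8L_f)\}$ helps player 2 and changes $1/(h+\eta)$ by a bounded factor. So we assume $\eta\le1/(8L_f)$.

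If $\eta\le h$, let player 2 observe $u_k$ itself. With the uniform reference, $\ell=N\log|U|$, and Theorem~\ref{thm:code} shows that $C/h$ bits suffice.

Now let $\eta>h$ and $\kappa=h/\eta$. Define the filter
\[
\bar x_0=x_0,\qquad m_k=\bar x_k+hf(\bar x_k,\mu_k,v_k),\qquad\bar x_{k+1}=m_k+\kappa(y_k-m_k).
\]
Take for $r_k$ the Gaussian density with mean $m_k$ and covariance $\eta^2\mathrm{Id}$. Put $e_k=x_{k+1}-m_k$ and $d_k=x_k-\bar x_k$. Then
\begin{equation}\label{eq:leak}
\ell\ln2=\frac S{2\eta^2}+\frac{M_1}\eta,\qquad S\triangleq\sum_{k<N}|e_k|^2,\qquad M_1\triangleq\sum_{k<N}e_k\cdot\xi_k.
\end{equation}

Write $e_k=\bar e_k+h\chi_k$, where $\bar e_k$ is the conditional mean given the past play and $v_k$. Then $|\chi_k|\le2\|f\|_\infty$ and $|\bar e_k|\le(1+L_fh)|d_k|+Ch^2$, where $L_fh\le\kappa/8$. Also $d_{k+1}=(1-\kappa)e_k-h\xi_k$. Using Young's inequality in the first line, we get
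\begin{align*}
|e_k|^2&\le(1+\kappa/2)|d_k|^2+2h\,\bar e_k\cdot\chi_k+Ch^2,\\
|d_{k+1}|^2&=(1-\kappa)^2|e_k|^2-2h(1-\kappa)\,e_k\cdot\xi_k+h^2|\xi_k|^2.
\end{align*}
Sum over $k$, using $d_0=0$ and $(1+\kappa/2)(1-\kappa)\le1$. With $M_2\triangleq\sum_k\bar e_k\cdot\chi_k$, this gives
\begin{equation}\label{eq:S}
\kappa S\le2h(|M_1|+|M_2|)+Ch^2\sum_k(1+|\xi_k|^2).
\end{equation}

For $s>0$, the variables $\exp(\pm sM_1-s^2S/2)$ and $\exp(\pm sM_2-Cs^2\sum_k|\bar e_k|^2)$ have mean at most one, the latter by Hoeffding's lemma. Moreover, $\sum_k|\bar e_k|^2\le2S+Ch$. By the inequalities of Markov and Chebyshev, outside an event of probability $Ch$,
\[
|M_1|+|M_2|\le Cs(S+h)+\frac2s\ln\frac1h,\qquad\sum_k|\xi_k|^2\le2dN.
\]
Take $s=c/\eta$, with $c$ so small that $2\eta(|M_1|+|M_2|)\le(S+h)/2+C\eta^2\ln(1/h)$. Dividing \eqref{eq:S} by $\kappa$ then shows that $S$ and $\eta|M_1|$ are at most $C(\eta+\eta^2\ln(1/h))$. By \eqref{eq:leak}, $\ell\le C(1/\eta+\log(1/h))$ with probability at least $1-Ch$, for every $\beta$. Theorem~\ref{thm:code} proves (i).

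\subsection{Separated Trajectories Disclose the Key}
Fix a $B$-bit strategy. In the remaining proofs, player 2 makes fresh random draws at each stage. Let $\cY_k$ contain its signals and draws before stage $k$, and let $\pi_k$ be the posterior of the key.

\begin{lemma}\label{lem:sep}
Let $\eta>0$, and consider a deterministic window of stages $k_0\le k<k_1$. Draw $\omega'$ from $\pi_{k_0}$, independently of everything else given $\cY_{k_0}$. Let $x'$ be the trajectory that key $\omega'$ produces against the realized actions of player 2, and put $\Sigma\triangleq\eta^{-2}\sum_{k=k_0+1}^{k_1}|x_k-x'_k|^2$. Then
\[
\E\min\{1,\Sigma\}\le C\big(\mathsf H(\omega|\cY_{k_0})-\mathsf H(\omega|\cY_{k_1})\big).
\]
In particular, the left sides sum to at most $CB$ over disjoint windows.
\end{lemma}
\begin{proof}
Condition on $\cY_{k_0}$, and write $\pi=\pi_{k_0}$. Let $P_i$ be the law of the data of player 2 in the window under key $i$, and let $\bar P=\sum_i\pi(i)P_i$. Relative entropy dominates the squared Hellinger distance. With the triangle inequality, this bounds the information gained as follows:
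\[
\sum_i\pi(i)\mathsf D(P_i\|\bar P)\ge\frac12\sum_{i,j}\pi(i)\pi(j)\Big(1-\int\sqrt{dP_i\,dP_j}\Big).
\]
Under $P_i$ we have $\ln(dP_j/dP_i)=M-\Sigma/2$, where $M=\eta^{-1}\sum_k(x'_{k+1}-x_{k+1})\cdot\xi_k$ and $\E_ie^{sM-s^2\Sigma/2}=1$ for all $s$. By H\"older's inequality,
\[
\int\sqrt{dP_i\,dP_j}=\E_ie^{M/2-\Sigma/4}\le\big(\E_ie^{3M/4-9\Sigma/32}\big)^{2/3}\big(\E_ie^{-3\Sigma/16}\big)^{1/3}\le1-c\,\E_i\min\{1,\Sigma\}.\qedhere
\]
\end{proof}

\subsection{Proof of (ii)}
By monotonicity we may assume $\eta\ge h$. Put $\theta=B\eta^2/h\ge hB$. We may assume $\theta\le1$, and we set $\epsilon=\max\{\sqrt\theta,h\}$.

\underline{\textit{Step 1: Aiming at a guide.}} Player 2 keeps a guide $\hat x_k$ with $\hat x_0=x_0$. At stage $k$ it samples a key from $\pi_k$, computes the state $x_k'$ and action $u_k'$ of that key, and sets $p=\hat x_k-x_k'$. Let $\hat u$ attain the minimum in $H_+(\hat x_k,p)$, and let $\hat v$ be a maximizing answer to $\hat u$ in the scheme of $W_+$. The guide moves to $\hat x_k+hf(\hat x_k,\hat u,\hat v)$. Along every play,
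\[
g(\hat x_N)\ge W_+(0,x_0)-C\sqrt h.
\]
The real action $v_k$ is uniform with probability $\epsilon$, and otherwise maximizes $p\cdot f(x_k',u_k',v)$.

Let $e_k=|x_k-x_k'|$, and let $\rho_k$ be the diameter of $\{f(x_k,u_k,v)-f(x_k',u_k',v):v\in V\}$. When $v_k$ is the maximizer,
\[
p\cdot f(x_k,u_k,v_k)\ge H_+(x_k,p)-|p|\rho_k,\qquad p\cdot f(\hat x_k,\hat u,\hat v)\le H_+(\hat x_k,p).
\]
The error $d_k=\hat x_k-x_k$ satisfies $|d_k-p|=e_k$, and $d_k,p,e_k,\rho_k$ are uniformly bounded. Expanding the square therefore gives
\[
\E|d_{k+1}|^2\le(1+Ch)\E|d_k|^2+Ch\,\E(e_k+\rho_k^2+\epsilon+h).
\]

\underline{\textit{Step 2: Bounding the errors.}} For two independent samples from $\pi_k$, let $D(v)$ be the difference of their next states under action $v$. Their quantities $e,\rho$ have the same law as $e_k,\rho_k$, and
\[
\min_v|D(v)|\ge e-Ch,\qquad\max_v|D(v)|\ge h\rho/2-Ch^2.
\]
Apply Lemma~\ref{lem:sep} to windows of one stage. Given $\cY_k$, the action $v_k$ is independent of the two keys in that lemma, and takes each value with probability at least $\epsilon/|V|$. Since $h\le\eta\le1$, we obtain
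\[
\sum_k\E\big((e_k-Ch)^+\big)^2\le CB,\qquad\frac{\epsilon h^2}{\eta^2}\sum_k\E\big((\rho_k-Ch)^+\big)^2\le CB.
\]
Thus $h\sum_k\E e_k\le C(\sqrt\theta+h)$ and $h\sum_k\E\rho_k^2\le C(\theta/\epsilon+h^2)$. Gronwall's inequality gives $\E|d_N|^2\le C(\sqrt\theta+h)$, which proves (ii). The bounds on $B_h(\gamma)$ follow directly from (i) and (ii). \qed

\section{Proof of Theorem \ref{thm:planar}}\label{app:planar}
We may assume $\eta\ge h$. Call stage $k$ a \emph{mistake} if $v_k^1\ne u_k$. The cost equals $1-2h\,\E(\text{number of mistakes})$.

Player 2 divides the game into windows of $m$ stages, the last possibly shorter. In each window it freezes the posterior $\pi$ held at the start. It takes for $v^1_k$ the $\pi$-majority of the actions that the keys prescribe at stage $k$. The two bounds use different choices of $m$ and $v^2_k$.

\underline{\textit{Step 1: Random probing.}} Let the $v_k^2$ be independent fair signs. In one window, let $n$ count the stages at which $\omega$ and the key $\omega'$ of Lemma~\ref{lem:sep} prescribe different actions. The expected number of mistakes in the window is at most $2\E n$.

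At each such stage, the gap between their second coordinates moves by $\pm2h$ with a fresh fair sign. Let $D_1,D_2,\dots$ be its successive values, continued after the window with auxiliary signs. Put $l=\lceil\eta/h\rceil$. Then
\[
\sum_{j=1}^{2l}D_j^2\ge Z\triangleq\frac12\sum_{j=1}^l(D_{j+l}-D_j)^2,\qquad\E Z=2h^2l^2,\qquad\E Z^2\le3(\E Z)^2.
\]
By the Paley--Zygmund inequality, $Z\ge h^2l^2\ge\eta^2$ with probability at least $1/12$. Successive groups of $2l$ moves give independent copies of $Z$, so the index $G$ of the first success has $\E G\le12$. If $n\ge2lG$, then $\Sigma\ge1$. Hence $\E n\le24l+m\,\mathbb P(\Sigma\ge1)$.

By Lemma~\ref{lem:sep}, the expected total number of mistakes is at most $48l(N/m+1)+CmB$. We may assume $(B+1)\eta\le1$. Since $hl\le2\eta$, the choice $m=l\lceil((B+1)\eta)^{-1/2}\rceil$ gives $W_h(B)\ge1-C\sqrt{(B+1)\eta}$.

\underline{\textit{Step 2: Directed probing.}} Now take $m=\lfloor h^{-2/3}\rfloor$. In a window $k_0\le k<k_1$, choose a key $i$ with $\pi(i)\ge2^{-B}$. Let $D_k(j)$ be the second coordinate under key $j$ minus that under key $i$. Let $G_k(j)$ have the same increments as $D_k(j)$, but start from the projection of $D_{k_0}(j)$ onto $[-2hm,2hm]$. The increments total at most $2hm$ in absolute value, so
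\begin{equation}\label{eq:clip}
|G_k(j)|\le|D_k(j)|,\qquad\sum_{k=k_0+1}^{k_1}G_k(j)^2\le16h^2m^3\le16.
\end{equation}

Let $u_k(j)$ be the action of key $j$, and let $\theta_k$ be the $\pi$-mass of the minority at stage $k$. The mean $\bar G_k=\sum_j\pi(j)G_k(j)$ moves by
\[
hv_k^2\Big(\sum_j\pi(j)u_k(j)-u_k(i)\Big),
\]
which has absolute value at least $2h\theta_k$. Player 2 chooses $v_k^2$ so that $|\bar G_{k+1}|\ge|\bar G_k|+2h\theta_k$.

All its actions in the window are then determined by $\cY_{k_0}$. So the conditional expected number of mistakes is $\Theta\triangleq\Theta_{k_1}$, where $\Theta_k=\sum_{k_0\le j<k}\theta_j$. Since $\theta_k\le1$,
\[
\sum_{k=k_0+1}^{k_1}\bar G_k^2\ge4h^2\sum_{k=k_0+1}^{k_1}\theta_{k-1}\Theta_k^2\ge\frac43h^2\Theta^3.
\]
Keep only the event $\omega=i$, and use \eqref{eq:clip}, $\eta\le1$ and Jensen's inequality. This gives
\[
\E\big[\min\{1,\Sigma\}\,\big|\,\cY_{k_0}\big]\ge2^{-B}h^2\Theta^3/12.
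\]
By Lemma~\ref{lem:sep}, the numbers $\E\Theta^3$ sum to at most $CB2^B/h^2$ over the windows. There are at most $Ch^{-1/3}$ windows, so H\"older's inequality gives $h\sum\E\Theta\le C(B2^Bh^{1/3})^{1/3}$. This is the second bound.

\underline{\textit{Step 3: Key length.}} Fix $\gamma\in(0,1)$. Steps 1 and 2 give $B_h(\gamma)+1\ge c(1-\gamma)^2/(h+\eta)$ and, for small $h$, $B_h(\gamma)\ge\frac14\log(1/h)$. Theorem~\ref{thm:state}(i) gives the matching upper bound. \qed

\end{document}
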